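\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\la}{\lambda}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{Minimax Theory of Decentralized Robust Kernel-Based Learning\\ on Arbitrary Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to constant factors, how accurately a node of a network can learn a regression function in a reproducing kernel Hilbert space (RKHS) when the outputs are heavy-tailed, some samples are outliers, and $b$ nodes are Byzantine. The result covers every graph, every allocation of the samples and every $b$. The rest of the network enters through two numbers. The first, $N_*$, is the least number of samples that stay connected to the node when $2b$ other nodes are deleted. The second, $p_*$, is a percolation threshold: the density at which a random subsample becomes joined to the node by $2b+1$ disjoint paths. For finite variance, regularity $r$, capacity $s$, $\ell$ outliers and confidence $1-\delta$, the minimax $L^2$ error is
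\[
N_*^{-\frac{r}{2r+s}}+\sqrt{p_*+\frac{\ell+\log(1/\delta)}{N_*}},
\]
unless the node does better alone. We obtain the corresponding rates for infinite variance and for the RKHS norm. No logarithmic factor is lost, and there is no condition on local sample sizes or on a spectral gap. The main tool is a concentration inequality that is uniform over the flats of a matroid. We also give a polynomial-time protocol which, on every graph, is as accurate against $b$ Byzantine nodes as the optimal protocol is against $31b$.
\end{abstract}

\section{Introduction}

Decentralized robust learning has two aims. The nodes of a network should benefit from each other's data without a central server, and they should keep this benefit when the noise is heavy-tailed, when data are wrong, or when nodes fail. This paper asks how far these aims can be met, by any algorithm, on a given network.

Let $\rho$ be a probability measure on $\cX\times\mathbb R$, where $\cX$ is a compact metric space, and let $f_\rho(x)=\E[y|x]$. An i.i.d.\ sample $D$ from $\rho$ is divided among $m$ nodes. Under a regularity condition of order $r$ and a capacity condition of order $s$, the optimal $L^2$ rate of kernel regression on one machine is $|D|^{-r/(2r+s)}$ \cite{cv}. Richards and Rebeschini \cite{rr} showed that decentralized gradient descent attains it, up to logarithms, when each node has enough data. Yu, Shi and Zhou \cite{ysz} proved such a result for the windowed robust losses of \cite{ghs}, and their paper is our starting point. They assume Bernstein moments for the output and at least $|D|^{(2r+s/2)/(2r+s)}$ samples per node, times the inverse spectral gap. Outliers and node failures motivate their algorithm, but neither occurs in their theorems. In fact one faulty neighbour can give any value to a node's iterate, since iterates are averaged linearly. The recent server-based theory of \cite{mmg} likewise assumes bounded outputs and reliable machines.

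Parts of the question have been studied separately. On one machine, Mollenhauer et al.\ \cite{mmmg} obtained optimal kernel rates with three or more moments, and Li and Neykov \cite{ln} found minimax rates under contamination for star-shaped classes. With a trusted server and Byzantine workers, nearly optimal rates are known in finite dimension \cite{ycrb,zwp}. On incomplete graphs, Dolev \cite{dolev} showed that reliable transmission against $b$ faults requires $2b+1$ disjoint paths. Byzantine-resilient decentralized learning has been analysed under sufficient conditions on the graph \cite{yb,fyb}, breakdown points of robust gossip are studied in \cite{gdh}, and testing exponents under authenticated communication in \cite{mc}. We know of no published minimax rate for this problem on a general graph. The difficulty is that a Byzantine node can forge everything it relays, which may be most of the data, and the honest nodes cannot tell which part is forged.

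We find this rate. Theorem \ref{upper} is the upper bound, for every kernel, and Theorem \ref{lower} is the matching lower bound, for Sobolev kernels. Both hold on every network. The rate involves a percolation threshold, and we show that it cannot be computed from the numbers of samples that survive cuts of each size. Theorem \ref{poly} gives a polynomial-time protocol.

The optimal protocol is simple to describe. For each set $T$ of at most $2b$ suspected nodes, it collects data along routes that avoid $T$ and runs a robust kernel gradient descent. It then keeps an estimator that hardly changes when $b$ further nodes are suspected. Comparing estimators over suspected sets is an idea used in \cite{lgv}. The main work is to show that about $m^{2b}$ estimators are accurate at once. A union bound would add $b\log m/N_*$ to the squared error, which can exceed the true cost $p_*$ by a factor of order $b\log m$. We avoid this loss by using data sets whose complements are flats of a matroid.

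\medskip\noindent\textbf{Notation.} We write $a\lesssim a'$ if $a\le ca'$ with $c$ depending only on the constants $q,r,s,R,C_0$ in \eqref{ass}, and $a\cong a'$ if also $a'\lesssim a$. No logarithms are hidden. The letters $c,c_1,c_2$ denote positive absolute constants, and $c$ may change between occurrences. The order on self-adjoint operators is $\preceq$.

\section{Main results and discussions}

\subsubsection*{Network topology and the adversary}

Let $\cG$ be an undirected graph on a set $\cV$ of $m$ nodes. Node $v$ holds a set $D_v$ of $n_v\ge0$ samples. We fix an honest node $u$ and study its output. The protocols for different nodes can be run in parallel.

In a \emph{protocol}, nodes exchange arbitrary messages with their neighbours in synchronous rounds and may use private randomness. They know $\cG$, the sizes $n_v$ and the parameters of the problem. There are no digital signatures. The \emph{adversary} knows $\rho$ and sees all the data. It first replaces at most $\ell$ samples, at any nodes, by arbitrary points of $\cX\times\mathbb R$. It then chooses a set $B\subseteq\cV\setminus\{u\}$ of at most $b$ Byzantine nodes and controls everything they send.

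Let $\Omega$ index the samples held outside $u$. Sets of nodes called $S,S'$ or $T$ never contain $u$. Let $\Omega_T\subseteq\Omega$ consist of the samples whose holders are connected to $u$ in $\cG-T$. Define
\[
N(k)=\min_{|T|\le k}|\Omega_T|,\qquad \rk(Z)=\min\{|T|:\ Z\cap\Omega_T=\emptyset\}\quad(Z\subseteq\Omega).
\]
By Menger's theorem, $\rk(Z)$ is the largest number of paths from holders of samples in $Z$ to $u$ that are disjoint except at $u$. Let $Z_p$ contain each element of $\Omega$ independently with probability $p$. The two network parameters are
\begin{equation}\label{param}
N_*=N(2b),\qquad p_*=\min\big\{p\in[0,1]:\ \PP(\rk(Z_p)\ge2b+1)\ge\tfrac12\big\},
\end{equation}
with $p_*=1$ if $N_*=0$. Proposition \ref{bracket} below shows that, when $N_*\ge1$,
\begin{equation}\label{br}
\frac12\max_{0\le k\le2b}\frac{2b+1-k}{N(k)}\ \le\ p_*\ \le\ 2\sum_{k=0}^{2b}\frac1{N(k)}.
\end{equation}

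\subsubsection*{Analysis framework and main results}

Let $K$ be a Mercer kernel with $K(x,x)\le1$, let $\cH_K$ be its RKHS, and let $K_x=K(x,\cdot)$. Let $Lf=\int f(x)K_x\,d\rho_\cX$ be the integral operator, acting on $L^2=L^2_{\rho_\cX}$ or on $\cH_K$. We assume that, for some $1<q\le2$, $r>\frac12$ and $0<s\le1$,
\begin{equation}\label{ass}
\E\big[|y|^q\,\big|\,x\big]\le1,\qquad f_\rho=L^rg_\rho\ \text{with}\ \|g_\rho\|_{L^2}\le R,\qquad \cN(\la):=\operatorname{Tr}\big(L(L+\la)^{-1}\big)\le C_0\la^{-s}\quad(\la>0).
\end{equation}
The two bounds by $1$ are normalizations. The last two conditions are those of \cite{ysz}, and after rescaling their moment condition implies the first with $q=2$. The noise may be asymmetric and may depend on $x$.

Throughout, $0<\delta\le\frac1{16}$, $\nu=q/(q-1)$ and $\ell_\delta=\ell+\log(1/\delta)$. Put $\Lambda(0,\cdot)=1$ and
\[
\Lambda(n,p)=\min\Big\{1,\ \max\Big\{n^{-\frac1{r\nu+s}},\ \Big(p+\frac{\ell_\delta}n\Big)^{\frac1{r\nu}}\Big\}\Big\},\qquad
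\la_*=\min\{\Lambda(n_u,0),\ \Lambda(N_*,p_*)\}.
\]
Thus
\[
\la_*^r\ \cong\ \min\Big\{1,\quad n_u^{-\frac r{r\nu+s}}+\Big(\frac{\ell_\delta}{n_u}\Big)^{1-\frac1q},\quad N_*^{-\frac r{r\nu+s}}+\Big(p_*+\frac{\ell_\delta}{N_*}\Big)^{1-\frac1q}\Big\}.
\]

\begin{thm}\label{upper}
For every kernel, graph and allocation $(n_v)$, and all $u,b,\ell,\delta$, there is a protocol with the following property. For every $\rho$ satisfying \eqref{ass} and every adversary, with probability at least $1-\delta$ the output $\hat f_u$ of node $u$ satisfies
\[
\|\hat f_u-f_\rho\|_{L^2}\lesssim\la_*^{r},\qquad \|\hat f_u-f_\rho\|_K\lesssim\la_*^{r-\frac12}.
\]
\end{thm}

For the converse let $0<s<1$, $\cX=\mathbb R/\mathbb Z$, and take the periodic Sobolev kernel
\begin{equation}\label{sob}
K(x,x')=a_s\Big(1+2\sum_{j\ge1}j^{-1/s}\cos2\pi j(x-x')\Big),
\end{equation}
with $a_s$ chosen so that $K(x,x)=1$. The uniform marginal satisfies the capacity condition once $C_0$ exceeds a constant depending on $s$.

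\begin{thm}\label{lower}
Take the kernel \eqref{sob} and such a $C_0$. For every graph and allocation, all $u,b,\ell,\delta$, and every protocol, there are a $\rho$ satisfying \eqref{ass} and an adversary such that
$\|\hat f_u-f_\rho\|_{L^2}\gtrsim\la_*^r$ with probability at least $2\delta$. The same statement holds for the inequality $\|\hat f_u-f_\rho\|_K\gtrsim\la_*^{r-1/2}$.
\end{thm}

We draw four consequences.

\emph{Well-connected graphs.} Let $\cG$ be $(2b+1)$-connected, let $m\ge\max\{4,4b\}$, and give every node $n\ge1$ samples. Then $N(k)=(m-1-k)n$ for $k\le2b$, so $N_*\cong|D|$ and $p_*\cong(b+1)/|D|$ by \eqref{br}. For $q=2$ the minimax rate, capped at $1$, is
\[
|D|^{-\frac r{2r+s}}+\sqrt{\frac{b+\ell+\log(1/\delta)}{|D|}}.
\]
A whole Byzantine node therefore costs as much as one outlier. For $b=\ell=0$, the setting of \cite{ysz}, the optimal rate holds on every connected graph, with two moments and with as little as one sample per node.

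\emph{When robustness is free.} Fix $\delta$, and let $\ell=0$ and $n_u/|D|\to0$. Node $u$ attains the clean one-machine rate if and only if $N_*\gtrsim|D|$ and $p_*|D|\lesssim|D|^{s/(r\nu+s)}$. The second condition says that a random subsample, of size comparable to the effective dimension, is joined to $u$ by $2b+1$ disjoint paths.

\emph{Connectivity is not necessary.} Let $u$ be the root of a tree with at least $4b+1$ branches that hold equal shares of $D$. Again $N_*\cong|D|$ and $p_*\cong(b+1)/|D|$. The rate is that of the complete graph, although the adversary may control almost a quarter of the data. At the other extreme, a node of degree at most $2b$ has $N_*=0$ and gains nothing from the network.

\emph{The function $N(\cdot)$ does not determine the rate.} Let $u$ have neighbours $w_1,\dots,w_{2b+1}$, and let none of these nodes, nor $u$, hold data. Add $2b+1$ groups of $n\ge8$ nodes with one sample each. In the first network, group $j$ is joined to $w_j$. In the second it is joined to $w_1,\dots,w_j$. Both have $N(k)=(2b+1-k)_+n$ for all $k$. In the first network $Z_p$ must meet every group, so $p_*\cong\min\{1,\log(2b+2)/n\}$. In the second, by Hall's theorem, it suffices that for each $i$ the last $i$ groups contain at least $i$ points of $Z_p$. For $p=8/n$ this fails with probability at most $\sum_{i\ge1}e^{-3i}<\frac12$, so $p_*\cong1/n$. With $\ell=0$, fixed $\delta$ and $n\cong\log b\to\infty$, consistent learning is possible on the second network and impossible on the first.

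The protocol of Theorem \ref{upper} examines $m^{O(b)}$ sets and is not efficient. The next result removes this cost in exchange for a constant factor in $b$. Running time counts kernel evaluations and real arithmetic, with the usual linear algebra.

\begin{thm}\label{poly}
Let $N_1=N(60b)$ and $\la_1=\min\{\Lambda(n_u,0),\Lambda(N_1,b/N_1)\}$. There is a protocol running in time polynomial in $m$ and $|D|$ for which Theorem \ref{upper} holds with $\la_1$ in place of $\la_*$.
\end{thm}

By \eqref{br} with $k=b$, this protocol is minimax optimal whenever $N(60b)\gtrsim N(b)$. On every network, \eqref{br} for the budget $31b$ with $k=60b$ shows that $\la_1$ is at most the value of $\la_*$ for $31b$ Byzantine nodes.

The results have the following limits. Our protocols route samples along trees of a known graph. They are not gossip iterations, and we do not address bandwidth or privacy. The lower bound uses heavy-tailed outputs, so under sub-Gaussian noise the terms in $p_*$ and $\ell$ may be improvable. Whether $\la_*$ is attainable in polynomial time on every graph remains open.

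\section{Key decomposition and basic lemmas}

We first make two reductions. If $\la_*=\Lambda(n_u,0)$, node $u$ simulates a network with $b=0$ in which one neighbour holds $D_u$. That network has $N_*=n_u$ and $p_*\le1/n_u$, so $\Lambda(N_*,p_*)\le2\Lambda(n_u,0)$. It is therefore enough to prove Theorem \ref{upper} with $\la=\Lambda(N_*,p_*)$ in place of $\la_*$. Next, $f_\rho=L^{r-1/2}w$ with $\|w\|_K\le R$, so the output $0$ has error at most $R$ in both norms. We may thus assume $\la\le\la_0$, where $\la_0<1$ is a small constant depending only on $q,r,s,R,C_0$. Set
\begin{equation}\label{tune}
p=\la^{r\nu},\qquad\sigma=p^{-1/q},\qquad t=\lceil1/\la\rceil.
\end{equation}
Then
\begin{equation}\label{rel}
p\le\la^{2r}\le\tfrac18,\qquad\sigma p=\sigma^{1-q}=\la^r,\qquad\sigma\ge\la^{-1/2},\qquad p\ge p_*,\qquad pN_*\ge\max\{\la^{-s},\ell_\delta\}.
\end{equation}
Both bounds of Theorem \ref{upper} follow from $\|\hat f_u-f_\rho\|_\la\lesssim\la^r$, where
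\[
\|f\|_\la^2=\ip{(L+\la)f}f_K=\|f\|_{L^2}^2+\la\|f\|_K^2.
\]

\subsubsection*{Cores}

The function $\rk$ is the rank function of a matroid on $\Omega$, namely a gammoid in which the samples of one node are parallel \cite[Section 2.4]{oxley}. So is its truncation $\min\{\rk,2b+1\}$. Define
\[
\Delta(Z)=(2b+1-\rk(Z))_+,\qquad\Gamma(Z)=\{i\in\Omega:\ \Delta(Z\cup\{i\})<\Delta(Z)\}.
\]
Adding one element lowers $\Delta$ by $0$ or $1$. The set $\Gamma(Z)$ is disjoint from $Z$, and by submodularity it shrinks as $Z$ grows. For $|T|\le2b$ we call $A_T=\Gamma(\Omega\setminus\Omega_T)$ a \emph{core}. Cores do not depend on the values of the data.

\begin{lem}\label{core}
We have $A_T\subseteq\Omega_T$ and $|A_T|\ge N_*$. If $Z\cap A_T=\emptyset$, then $A_T\subseteq\Gamma(Z)$.
\end{lem}
\begin{proof}
The set $F=\Omega\setminus A_T$ is the matroid closure of $\Omega\setminus\Omega_T$. This gives the inclusion and $\rk(F)\le|T|\le2b$. Hence $F$ misses some $\Omega_{S}$ with $|S|\le2b$, and $|A_T|\ge N_*$. Since $F$ is closed, $\Gamma(F)=A_T$, and $\Gamma(Z)\supseteq\Gamma(F)$ for $Z\subseteq F$.
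\end{proof}

\subsubsection*{The protocol}

Let $\psi$ be the odd function with $\psi'(a)=\min\{1,(\frac32-|a|)_+\}$. Then $\psi'$ is $1$-Lipschitz, and
\[
|\psi(a)|\le\min\{1,|a|\},\qquad|\psi(a)-a|\le a^2/2,\qquad\psi(a)=a\ \text{ for }|a|\le\tfrac12.
\]
Write $\bar y$ for $y$ clipped to $[-\sigma,\sigma]$. For a list $A$ of samples put
\[
L_A=\frac1{|A|}\sum_{(x,y)\in A}K_x\otimes K_x,\qquad\|h\|_A^2=\ip{(L_A+\la)h}h_K,\qquad\Psi_A(h)=\frac\sigma{|A|}\sum_{(x,y)\in A}\psi\Big(\frac{\bar y\,h(x)}\sigma\Big).
\]
The window $\psi$ thus acts on each direction $h$ separately, as in \cite{cg}. In the span of the $K_x$, $(x,y)\in A$, let $g_A$ be the least-norm minimizer of the convex function
\begin{equation}\label{gA}
g\mapsto\sup_{\|h\|_A\le1/4}\big|\ip gh_K-\Psi_A(h)\big|.
\end{equation}
Let $f_A$ be the result of $t$ gradient steps $f\mapsto f-(L_Af-g_A)$ from $f=0$. The protocol has two stages.
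\begin{enumerate}
\item For each $|T|\le2b$, the samples of $A_T$ are relayed to $u$ along a fixed spanning tree of its component in $\cG-T$. Missing or malformed samples get a default value. From the list received, $u$ computes the estimator and the norm above, denoted by $f_T$ and $\|\cdot\|_T$.
\item Node $u$ outputs $\hat f_u=f_{\hat S}$, where $\hat S$ minimizes, over $|S|\le b$,
\begin{equation}\label{select}
\mathcal D(S)=\max_{|S'|\le b}\|f_S-f_{S\cup S'}\|_{S\cup S'}.
\end{equation}
\end{enumerate}
From now on, for $A\subseteq\Omega$, the objects $L_A,\Psi_A,g_A,f_A$ refer to the samples as held by their owners, with the $\ell$ outliers included. We write $(x_i,y_i)$ for the clean samples. Unrolling the gradient steps gives the following decomposition.

\begin{pro}\label{dec}
With $G_t(a)=\sum_{j<t}(1-a)^j$, we have $f_A-f_\rho=\cT_{1,A}+\cT_{2,A}$, where
\[
\cT_{1,A}=-(I-L_A)^tf_\rho,\qquad\cT_{2,A}=G_t(L_A)(g_A-L_Af_\rho).
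\]
\end{pro}

For $0\le a\le1$ we have $(a+\la)G_t(a)\le1+\la t\le3$ and $(1-a)^t\le e^{-a/\la}$. Hence
\begin{equation}\label{filter}
\|(L_A+\la)G_t(L_A)\|\le3,\qquad\|(L_A+\la)^\beta(I-L_A)^t\|\lesssim\la^\beta\quad(0\le\beta\le r).
\end{equation}
We shall use the following published results.

\begin{lem}\label{conc}
\emph{(a) \cite[Theorem 7.7.1]{tropp}, extended to operators by finite-rank approximation.} Let $X_i$ be independent centred self-adjoint Hilbert--Schmidt operators with $\|X_i\|\le M$ and $\sum\E X_i^2\preceq\Sigma$. For $a\ge\|\Sigma\|^{1/2}+M/3$,
\[
\PP\Big(\Big\|\sum X_i\Big\|>a\Big)\le8\,\frac{\operatorname{Tr}\Sigma}{\|\Sigma\|}\exp\Big(-\frac{a^2/2}{\|\Sigma\|+Ma/3}\Big).
\]
\emph{(b) \cite{pinelis}.} If $X_1,\dots,X_n$ are independent centred vectors of norm at most $2$ in a separable Hilbert space, then $\PP(\|\frac1n\sum X_i\|>a)\le2e^{-na^2/8}$.

\noindent\emph{(c) Dudley's bound \cite[Corollary 2.2.8, Theorem 2.6.4]{vw}.} If a family of subsets of a finite set has VC dimension at most $V$, where $V\ge1$, and $\epsilon_i$ are independent signs, then $\E\max_A|\sum_{i\in A}\epsilon_ia_i|\le c(V\sum_ia_i^2)^{1/2}$ for all real $a_i$.
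\end{lem}

\begin{lem}[Confluent flows \cite{ckl}]\label{flow}
Suppose that nonnegative node demands in a graph can be routed fractionally to a set of sinks with at most $M$ units at each node, its own demand included. Then one can find in polynomial time vertex-disjoint trees, each containing a sink, such that $\sum_{\rm trees}\min\{M,\text{demand in the tree}\}$ is at least one third of the total demand.
\end{lem}

\begin{lem}[Robust mean \cite{scv}]\label{mean}
Given $J$ points of a Euclidean space and $\omega>0$, a polynomial-time algorithm returns a point with the following property. If some subset of at least $3J/4$ points has empirical covariance $\preceq\omega^2I$, then the returned point is within $c\,\omega$ of the mean of that subset.
\end{lem}

\section{Estimates on the cores}

We begin with the elementary bounds on the threshold.

\begin{pro}\label{bracket}
If $N_*\ge1$, then \eqref{br} holds.
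\end{pro}
\begin{proof}
Let $T$ attain $N(k)$. Since $\rk(Z)\le k+|Z\cap\Omega_T|$, Markov's inequality gives
$\frac12\le\PP(\rk(Z_{p_*})\ge2b+1)\le p_*N(k)/(2b+1-k)$.
For the upper bound, let the samples arrive at independent standard exponential times. While the arrived set has rank $k\le2b$, its closure misses some $\Omega_T$ with $|T|=k$, so at least $N(k)$ samples would raise the rank. The mean time to reach rank $2b+1$ is thus at most $\tau=\sum_{k\le2b}1/N(k)$. By Markov's inequality, $p_*\le1-e^{-2\tau}\le2\tau$.
\end{proof}

The definition of $p_*$ concerns an event of probability $\frac12$. The next lemma turns it into an exponential tail bound. It is an elementary relative of Samorodnitsky's inequality for ranks in binary matroids \cite{sam}.

\begin{lem}\label{expo}
If $p_*\le p\le\frac18$, then $\E e^{\Delta(Z_{4p})}\le2$.
\end{lem}
\begin{proof}
Let $g$ be a set function that decreases by an amount in $[0,1]$ whenever an element is added. We claim that, for $a\le\frac12$,
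\[
\log\E e^{g(Z_{2a})}\le\E g(Z_a),\qquad\log\E e^{-g(Z_a)}\le-\E g(Z_{2a}).
\]
For one element, with decrease $\eta\in[0,1]$, these read $\log(1-2a(1-e^{-\eta}))\le-a\eta$ and $\log(1+a(e^\eta-1))\le2a\eta$. They hold because $1-e^{-\eta}\ge\eta/2$ and $e^\eta-1\le2\eta$. In general, apply the one-element case to the last element with the others fixed. Averaging $g$ over that element preserves the hypothesis, so induction proves the claim. Therefore
\[
\log\E e^{\Delta(Z_{4p})}\le\E\Delta(Z_{2p})\le-\log\E e^{-\Delta(Z_p)}\le-\log\PP(\Delta(Z_p)=0)\le\log2.\qedhere
\]
\end{proof}

For $z\ge1/p$ let $\cA_z$ be the family of cores of size at most $z$. We cover $\cA_z$ by families of small VC dimension. Random contraction has been used to count cuts and flats by Karger \cite{karger} and Quanrud \cite{quanrud}. Counting alone would lose a logarithm here. Let $Z,Z'$ be independent copies of $Z_{4p}$ and let $U=\Gamma(Z\cup Z')$. Call the outcome \emph{small} if $|U|\le10z$ and $\Delta(Z\cup Z')\le36pz$.

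\begin{pro}\label{container}
Let $p_*\le p\le\frac18$ and $z\ge1/p$.
\begin{enumerate}
\item[(a)] Every $A\in\cA_z$ satisfies $\PP(\text{small},\ A\subseteq U)\ge\frac12e^{-16pz}$.
\item[(b)] For a small outcome, the cores contained in $U$ have VC dimension at most $36pz$.
\item[(c)] $|\cA_z|\le p^{-45pz}$.
\end{enumerate}
\end{pro}
\begin{proof}
(a) Each of $Z,Z'$ avoids $A$ with probability $(1-4p)^{|A|}\ge e^{-8pz}$. Let $\PP'$ and $\E'$ be conditional on both avoiding $A$. Then $A\subseteq U$ by Lemma \ref{core}. Jensen's inequality and Lemma \ref{expo} give
\[
\E'\Delta(Z\cup Z')\le\E'\Delta(Z)\le\log(2e^{8pz})\le9pz.
\]
To bound $|U|$ we use the sampling argument of \cite{kkt}. Call $i\in Z'$ pivotal if $i\in\Gamma(Z\cup(Z'\setminus\{i\}))$. Adding the pivotal elements to $Z$ one at a time lowers $\Delta$ at every step, so there are at most $\Delta(Z)$ of them. For $i\notin A$, independence gives
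\[
\PP'(i\text{ is pivotal})=4p\,\PP'\big(i\in\Gamma(Z\cup(Z'\setminus\{i\}))\big)\ge4p\,\PP'(i\in U).
\]
Hence $\E'|U\setminus A|\le9z/4$. By Markov's inequality each of the two conditions for smallness fails with $\PP'$-probability at most $\frac14$.

(b) Let $Y$ be shattered. For each $i\in Y$ some core $A\subseteq U$ has $A\cap Y=\{i\}$. This core avoids $Z\cup Z'\cup(Y\setminus\{i\})$, so $i\in\Gamma(Z\cup Z'\cup(Y\setminus\{i\}))$ by Lemma \ref{core}. Adding the elements of $Y$ to $Z\cup Z'$ therefore lowers $\Delta$ at every step, and $|Y|\le36pz$.

(c) By (b) and Sauer's lemma, a small $U$ contains at most $(10e/(36p))^{36pz}\le p^{-36pz}$ cores. Summing (a) over $A$ gives $|\cA_z|\le2e^{16pz}p^{-36pz}\le p^{-45pz}$.
\end{proof}

The next inequality is the centre of the proof. For variables of variance $p$, it bounds the largest fluctuation over $\cA_z$ by a constant times $pz$.

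\begin{pro}\label{scalar}
Let $p_*\le p\le\frac18$ and $z\ge1/p$. If $(\xi_i)_{i\in\Omega}$ are i.i.d.\ with $|\xi_i|\le1$ and $\E\xi_i^2\le v$, then
\[
\log\E\exp\Big(\max_{A\in\cA_z}\Big|\sum_{i\in A}(\xi_i-\E\xi_i)\Big|\Big)\le c_1z(p+v).
\]
\end{pro}
\begin{proof}
Write $X_A=|\sum_{i\in A}(\xi_i-\E\xi_i)|$ and draw $Z,Z'$ independently of $\xi$. By Proposition \ref{container}(a),
\[
\max_{A\in\cA_z}e^{X_A}\le2e^{16pz}\,\E_{Z,Z'}\Big[\mathbf 1_{\rm small}\max_{A\subseteq U}e^{X_A}\Big],
\]
where the last maximum is over cores and is $0$ if there are none. Fix a small outcome. Let $W=\max_{A\subseteq U}|\sum_{i\in A}\epsilon_i\xi_i|$ and $Q=\sum_{i\in U}\xi_i^2$. Symmetrization gives $\E\max_{A\subseteq U}e^{X_A}\le\E e^{2W}$. Given $\xi$, Lemma \ref{conc}(c) and Proposition \ref{container}(b) yield $\E_\epsilon W\le c\sqrt{pzQ}$. Changing $\epsilon_i$ changes $W$ by at most $2|\xi_i|$, so the bounded differences inequality gives
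\[
\E_\epsilon e^{2W}\le\exp\big(2c\sqrt{pzQ}+2Q\big)\le\exp(c^2pz+3Q).
\]
Finally $\E e^{3\xi_i^2}\le1+20v$, so $\E e^{3Q}\le e^{200vz}$.
\end{proof}

\section{Estimates on $\cT_{1,A}$}

Put $\gamma=1$ if $r\le1$ and $\gamma=\max\{2,2r-1\}$ if $r>1$. In both cases $1\le\gamma<2r$. Call a list $A$ \emph{regular} if
\begin{equation}\label{reg}
\tfrac12(L+\la)\preceq L_A+\la\preceq\tfrac32(L+\la)
\end{equation}
and, in case $r>1$, also $\|L_A-L\|_{\rm HS}\le\la^{\gamma/2}$.

\begin{lem}\label{regular}
With probability at least $1-18\la^{-1}e^{-n\la^\gamma/40}$, a list of $n$ clean samples is regular and remains so after any replacement of at most $pn$ samples.
\end{lem}
\begin{proof}
Let $k_i=(L+\la)^{-1/2}K_{x_i}$ and $X_i=k_i\otimes k_i-\E\,k_i\otimes k_i$. Then $\|X_i\|\le1/\la$ and $\sum\E X_i^2\preceq(n/\la)\Sigma_0$, where $\Sigma_0$ is $L(L+\la)^{-1}$ with its top eigenvalue raised to $1$. We have $\operatorname{Tr}\Sigma_0\le2/\la$. Lemma \ref{conc}(a) gives $\|\frac1n\sum X_i\|\le\frac14$ except with probability $16\la^{-1}e^{-n\la/40}$. (Its condition on $a$ holds for $n\la\ge20$, and otherwise the bound is trivial.) Lemma \ref{conc}(b) gives $\|L_A-L\|_{\rm HS}\le\frac12\la^{\gamma/2}$ except with probability $2e^{-n\la^\gamma/32}$. Replacements change these two norms by at most $p/\la$ and $2p$. As $p\le\la^{2r}$, the changes are at most $\frac14$ and $\frac12\la^{\gamma/2}$ when $\la_0$ is small.
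\end{proof}

We sort cores by size. For $j\ge1$ let $z_j=2^jN_*$. Every core has $z_j/2\le|A|\le z_j$ for some $j$, and \eqref{rel} gives
\begin{equation}\label{dyadic}
\sum_{j\ge1}e^{-2pz_j}\le\sum_{j\ge1}\delta^{2^{j+1}}\le\delta/8.
\end{equation}

\begin{pro}\label{T1}
With probability at least $1-\delta/8$, all cores are regular, whatever the outliers are. Every regular list satisfies $\|\cT_{1,A}\|_\la\lesssim\la^r$.
\end{pro}
\begin{proof}
Every core has $p|A|\ge\ell$. By Lemma \ref{regular} and Proposition \ref{container}(c), the probability of a failure at level $j$ is at most
\[
18\la^{-1}\exp\big(45pz_j\log(1/p)-z_j\la^\gamma/80\big)\le e^{-2pz_j}.
\]
The last step holds for small $\la_0$, because $pz_j\ge1$, $1/\la\le1/p$, and $p\log(1/p)/\la^\gamma\to0$ as $\la\to0$. Now use \eqref{dyadic}.

The second claim is the usual argument for spectral algorithms \cite{bpr}. Let $\beta=r-\frac12$, so that $f_\rho=L^\beta w$. By \eqref{reg} it suffices to bound $\|(L_A+\la)^{1/2}(I-L_A)^tL^\beta\|$. If $r\le1$, the L\"owner--Heinz inequality and \eqref{reg} give $\|(L_A+\la)^{-\beta}L^\beta\|\le2^\beta$, and \eqref{filter} concludes. If $r>1$, write $L^\beta=L_A^\beta+(L^\beta-L_A^\beta)$. The norm of the difference is at most $\|L-L_A\|^\beta$ for $\beta\le1$, and at most $\beta\|L-L_A\|_{\rm HS}$ for $\beta>1$. In both cases it is $\lesssim\la^\beta$, and \eqref{filter} applies to each term.
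\end{proof}

\section{Estimates on $\cT_{2,A}$}

We make Proposition \ref{scalar} uniform over directions by the Gaussian smoothing method of Catoni and Giulini \cite{cg}.

\begin{pro}\label{vector}
Let $p_*\le p\le\frac18$, $z\ge1/p$ and $d>0$. Let $\zeta_i$ be i.i.d.\ copies of a vector $\zeta$ in a separable Hilbert space, with $\E\ip h\zeta^2\le p\|h\|^2$ for all $h$ and $\E\|\zeta\|^2\le pd$. With probability at least $1-2e^{-2pz}$,
\[
\max_{A\in\cA_z}\ \sup_{\|h\|\le1}\Big|\sum_{i\in A}\big(\psi(\ip h{\zeta_i})-\E\ip h\zeta\big)\Big|\le c\,(pz+d).
\]
\end{pro}
\begin{proof}
Projecting $\zeta$ onto increasing finite-dimensional subspaces preserves the hypotheses, and the left side converges. So assume that the dimension is finite. Let $\pi_h$ be the Gaussian law with mean $h$ and covariance $I/d$. Put $v(\theta)=\E\ip\theta\zeta^2$ and
\[
X(\theta)=\max_{A\in\cA_z}\Big|\sum_{i\in A}\big(\psi(\ip\theta{\zeta_i})-\E\psi(\ip\theta\zeta)\big)\Big|.
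\]
By Proposition \ref{scalar}, the integral $\int\exp\{X(\theta)-c_1z(p+v(\theta))\}\,d\pi_0(\theta)$ has mean at most $1$. It is therefore at most $e^{2pz}$ except with probability $e^{-2pz}$. For $\|h\|\le1$ we have $\mathrm{KL}(\pi_h\|\pi_0)\le d/2$ and $\int v\,d\pi_h\le2p$. The Donsker--Varadhan inequality then gives, for all such $h$ at once,
\begin{equation}\label{pac}
\int X\,d\pi_h\le(3c_1+2)pz+d/2.
\end{equation}
To remove the smoothing, let $\eta(\zeta)=\min\{1,\|\zeta\|^2/d\}$. Since $|\psi|\le1$ and $\psi'$ is $1$-Lipschitz,
\[
\Big|\int\psi(\ip\theta\zeta)\,d\pi_h(\theta)-\psi(\ip h\zeta)\Big|\le2\eta(\zeta).
\]
We have $\E\eta^2\le\E\eta\le p$. So Proposition \ref{scalar} gives $\max_{A\in\cA_z}\sum_{i\in A}\eta(\zeta_i)\le(2c_1+3)pz$ except with probability $e^{-2pz}$. By Jensen's inequality,
\[
X(h)\le\int X\,d\pi_h+2\max_{A\in\cA_z}\sum_{i\in A}\eta(\zeta_i)+2pz.
\]
Combine this with \eqref{pac} and $|\E\psi(\ip h\zeta)-\E\ip h\zeta|\le p/2$.
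\end{proof}

\begin{pro}\label{T2}
With probability at least $1-\delta/2$, whatever the outliers are, every regular core satisfies $\|\cT_{2,A}\|_\la\lesssim\la^r$.
\end{pro}
\begin{proof}
Almost surely $\E[\bar y^2|x]\le\sigma^{2-q}=\sigma^2p$ and $f_\rho(x)^2\le1\le\sigma^2p$. Hence both vectors
\[
\sigma^{-1}\bar y\,(L+\la)^{-1/2}K_x\qquad\text{and}\qquad\sigma^{-1}f_\rho(x)(L+\la)^{-1/2}K_x
\]
satisfy the hypotheses of Proposition \ref{vector} with $d=C_0\la^{-s}\le C_0pN_*$. Apply it to both, at every $z_j$. By \eqref{dyadic}, with probability at least $1-\delta/2$, for all cores $A$ and all $\|h\|_\la\le\frac12$,
\[
\Big|\frac\sigma{|A|}\sum_{i\in A}\psi\Big(\frac{\bar y_ih(x_i)}\sigma\Big)-\E\bar yh(x)\Big|+\Big|\frac1{|A|}\sum_{i\in A}f_\rho(x_i)h(x_i)-\E f_\rho(x)h(x)\Big|\lesssim\sigma p=\la^r.
\]
In the second sum $\psi$ acts as the identity, because $\|h\|_\infty\le\frac12\la^{-1/2}\le\sigma/2$. The two expectations differ by at most $\la^r$, since $\E[|y-\bar y|\,|x]\le\sigma^{1-q}$. The outliers form at most a fraction $p$ of $A$. They change the first average by at most $2\sigma p$, and the second by at most $R\sigma p$ because $\|f_\rho\|_\infty\le R$. Therefore
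\[
|\Psi_A(h)-\ip{L_Af_\rho}h_K|\lesssim\la^r\qquad(\|h\|_\la\le\tfrac12).
\]
If $A$ is regular, then $\|h\|_A\le\frac14$ implies $\|h\|_\la\le\frac12$. So the function \eqref{gA} is $\lesssim\la^r$ at the admissible point $L_Af_\rho$, and hence also at $g_A$. The triangle inequality gives $\|(L_A+\la)^{-1/2}(g_A-L_Af_\rho)\|_K\lesssim\la^r$. Now apply \eqref{filter} and \eqref{reg}.
\end{proof}

\section{Proofs of main theorems}

\begin{proof}[Proof of Theorem \ref{upper}]
By Propositions \ref{dec}, \ref{T1} and \ref{T2}, with probability at least $1-\delta$ every core $A$ is regular and satisfies $\|f_A-f_\rho\|_\la\lesssim\la^r$. This event does not depend on the adversary's choices. If $T\supseteq B$, the samples of $A_T$ are held and relayed by honest nodes. Hence, for $B\subseteq T$ and $|T|\le2b$,
\[
\|f_T-f_\rho\|_\la\lesssim\la^r\qquad\text{and}\qquad\|\cdot\|_T\cong\|\cdot\|_\la.
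\]
It follows from \eqref{select} that $\mathcal D(\hat S)\le\mathcal D(B)\lesssim\la^r$. Taking $S'=B$ in $\mathcal D(\hat S)$ gives
\[
\|f_{\hat S}-f_\rho\|_\la\le\|f_{\hat S}-f_{\hat S\cup B}\|_\la+\|f_{\hat S\cup B}-f_\rho\|_\la\lesssim\la^r.\qedhere
\]
\end{proof}

The lower bound uses the classical simulation argument of \cite{dolev,flm}, in the following form.

\begin{lem}\label{worlds}
Let $T$ be the disjoint union of $B_1$ and $B_2$, and let $\cC$ be the component of $u$ in $\cG-T$. Let $D^1,D^2$ be two assignments of data that agree on $\cC$. For every protocol there are Byzantine strategies, for $B_1$ under $D^1$ and for $B_2$ under $D^2$, under which the output of $u$ has the same law.
\end{lem}
\begin{proof}
Form a system from one copy of $\cC$ and, for $a=1,2$, a copy $\mathcal W_a$ of $\cV\setminus(\cC\cup B_a)$ with data $D^a$. All its nodes follow the protocol. Nodes of $\cC$ send to both copies. They take the messages of $B_2$ from $\mathcal W_1$ and those of $B_1$ from $\mathcal W_2$, and they have no other outside neighbours. Nodes of $\mathcal W_a$ receive empty messages in place of those from $B_a$. The part $\cC\cup\mathcal W_1$ is an execution on $D^1$ in which $B_1$ is Byzantine and simulates $\mathcal W_2$ privately. Symmetrically, $\cC\cup\mathcal W_2$ is an execution on $D^2$ in which $B_2$ is Byzantine. Node $u$ is common to both.
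\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
In this proof let $\la=\la_*$, $d=\lceil\la^{-s}\rceil$ and $p=\la^{r\nu}/32$.

\emph{The distributions.} Let $\phi(x)=(2x-1)e^{-1/(x(1-x))}$ on $(0,1)$ and $\phi=0$ elsewhere. Consider a nonzero function $g(x)=\sum_{j=0}^{d-1}\alpha_j\phi(dx-j)$ on $[0,1)$. It has mean zero. In terms of its Fourier coefficients, the function
\[
\tau\mapsto\log\Big(\sum_{k\ne0}|k|^{2\tau}|\hat g_k|^2\Big/\big(d^{2\tau}\|g\|_{L^2}^2\big)\Big)
\]
is convex on $[0,\infty)$. Its values at the integers depend only on $\phi$, since the bumps have disjoint supports. By convexity it is bounded above and below on bounded intervals, uniformly in $g$ and $d$. Hence
\begin{equation}\label{bump}
\|L^{-r}g\|_{L^2}\cong\la^{-r}\|g\|_{L^2},\qquad\|g\|_K\cong\la^{-1/2}\|g\|_{L^2}.
\end{equation}
For $\theta\in\{\pm1\}^d$ let $f_\theta(x)=\alpha\sum_j\theta_j\phi(dx-j)$. Under $\rho_\theta$, the input $x$ is uniform and the sample is \emph{marked} independently with probability $p$. Set $y=f_\theta(x)/p$ if it is marked and $y=0$ otherwise. The regression function is $f_\theta$, and $\E[|y|^q|x]\le\alpha^qp^{1-q}$, which is at most $1$ if $\alpha\le p^{1/\nu}$. By \eqref{bump} we can choose $\alpha\cong\la^r$ so that every $\rho_\theta$ satisfies \eqref{ass}. Inputs and marks have a law that does not depend on $\theta$. Almost surely the marked samples are those with $y\ne0$, so the adversary sees the marks.

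\emph{Few marked samples are protected.} If $n\ge1$ and $\la\le\Lambda(n,p_0)$, the definition of $\Lambda$ shows that either $\la^{r\nu}\le2p_0$ or
\begin{equation}\label{few}
np\le\max\big\{d/32,\ \ell/8,\ \tfrac18\log(1/\delta)\big\}.
\end{equation}
For $n=0$, \eqref{few} is trivial. Under \eqref{few}, a fixed set of $n$ samples has at most $d/4+\ell/2$ marks with probability at least $\delta^{1/4}$. For the first two terms of the maximum this follows from Markov's inequality and $\delta^{1/4}\le\frac12$. For the third, $(1-p)^n\ge e^{-2np}\ge\delta^{1/4}$.

Taking $(n,p_0)=(n_u,0)$, we find that $D_u$ has at most $d/4+\ell/2$ marks with probability at least $\delta^{1/4}$. Next take $(n,p_0)=(N_*,p_*)$. With probability at least $\delta^{1/4}$, some $\Omega_T$ with $|T|\le2b$ has at most $d/4+\ell/2$ marks. Indeed, under \eqref{few} we use a $T$ attaining $N_*$. Otherwise $p<p_*$, so with probability more than $\frac12$ the marked samples in $\Omega$ have rank at most $2b$, and some such $\Omega_T$ has no marks at all. The two events are independent. So with probability at least $\delta^{1/2}\ge4\delta$, there is a $T$ with $|T|\le2b$ such that the component $\cC$ of $u$ in $\cG-T$ holds at most $d/2+\ell$ marked samples.

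\emph{The attack.} Fix inputs and marks in this event. The choices in the next three sentences depend only on them. Split $T$ into $B_1,B_2$ of size at most $b$. Set the outputs of at most $\ell$ marked samples in $\cC$ to zero, so that at most $d/2$ marked samples remain there. Let $\mathcal J$ be the set of $j$ for which $[j/d,(j+1)/d)$ contains no remaining marked input of $\cC$, so that $|\mathcal J|\ge d/2$.

Pair each $\theta$ with the vector obtained by reversing its signs on $\mathcal J$, and order each pair as $(\theta^1,\theta^2)$. After the replacement, the two data sets agree on $\cC$. When $\theta=\theta^a$, the adversary corrupts $B_a$ and follows Lemma \ref{worlds}. The output of $u$ then has the same law for both members of the pair. On the other hand, $\|f_{\theta^1}-f_{\theta^2}\|_{L^2}\gtrsim\la^r$, and $\|f_{\theta^1}-f_{\theta^2}\|_K\gtrsim\la^{r-1/2}$ by \eqref{bump}. In either norm, every output is at least half this distance away from one of the two functions. For uniform $\theta$ the error is thus that large with probability at least $\frac12\cdot4\delta$, and so the same holds for some fixed $\theta$.
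\end{proof}

For the last theorem we need one more lemma. It is known in robust mean estimation \cite{dl,dkp}, and we include the short proof.

\begin{lem}\label{subset}
Let $X_1,\dots,X_J$ be i.i.d.\ vectors in a separable Hilbert space with $\E\ip h{X_j}^2\le\omega^2\|h\|^2$ and $\E\|X_j\|^2\le J\omega^2$. With probability at least $1-e^{-J/c_2}$, some set $\mathcal I$ of at least $0.9J$ indices satisfies $\sum_{j\in\mathcal I}X_j\otimes X_j\preceq cJ\omega^2I$.
\end{lem}
\begin{proof}
Let $a=1000\omega$ and $F(h)=\sum_j\min\{1,|\ip h{X_j}|/a\}$. Symmetrization and contraction give $\E\sup_{\|h\|\le1}F(h)\le3J/1000$. By bounded differences, the supremum is at most $J/200$ with the stated probability. Then $F(h)\le\max\{1,\|h\|\}J/200$ for all $h$.

Let $W\succeq0$ have trace one on the span of the $X_j$, and let $h$ be centred Gaussian with covariance $W$. Then $\E_hF(h)\le J/100$, and each $j$ with $\ip{WX_j}{X_j}>a^2$ contributes at least $0.3$. So there are at most $J/20$ such $j$. By the minimax theorem there is $w\in[0,1]^J$ with $\sum w_j\ge0.95J$ and $\sum w_jX_j\otimes X_j\preceq Ja^2I$. Take $\mathcal I=\{j:w_j\ge\frac12\}$.
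\end{proof}

\begin{proof}[Proof of Theorem \ref{poly}]
By the reductions of Section 3 we may take $\la=\Lambda(N_1,b/N_1)\le\la_0$. Define $p,\sigma,t$ by \eqref{tune}. The first three relations in \eqref{rel} still hold, and $pN_1\ge\max\{\la^{-s},b+\ell_\delta\}$.

\emph{Disjoint groups.} Suppose $b\ge1$ and put $M=\lfloor N_1/(60b)\rfloor$. In $\cG-u$ give node $v$ supply $n_v$ and capacity $M$, and let the neighbours of $u$ be the sinks. The maximum flow has value $\min_T(M|T|+|\Omega_T|)\ge60bM$. Apply Lemma \ref{flow} to the supplies used by this flow. We obtain disjoint trees attached to $u$ whose sample counts, each capped at $M$, sum to at least $20bM$. Merge trees greedily into groups with capped total in $[M,2M)$. This yields $J_0=10b$ vertex-disjoint groups, each of which can relay $M$ samples to $u$ through its own nodes. A Byzantine node affects at most one group. If $b=0$, take $J_0=1$ group with $M=N_1$ samples.

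Let $J$ be the least multiple of $J_0$ exceeding $c\,\ell_\delta$, for a large absolute constant $c$. From each group take $J/J_0$ disjoint blocks of $n=\lfloor MJ_0/J\rfloor$ samples. We have $J\lesssim b+\ell_\delta\le pN_1$. So, for small $\la_0$,
\begin{equation}\label{blocks}
nJ\gtrsim N_1,\qquad n\gtrsim1/p,\qquad\cN(\la)\lesssim pnJ.
\end{equation}
The blocks are fixed before the data are seen. Byzantine nodes affect at most $J/10$ of them, and outliers at most $J/100$.

\emph{Block estimators.} For block $j$, with empirical operator $L_j$, node $u$ runs $t$ gradient steps on the clipped outputs and obtains $f_j=G_t(L_j)\frac1n\sum_i\bar y_iK_{x_i}$. We analyse these estimators on the clean data. By Lemma \ref{regular}, $n\gtrsim\la^{-2r}$ and $\gamma<2r$, each block is regular with probability at least $0.99$. By Hoeffding's inequality, at most $J/25$ blocks are irregular, except with probability $\delta/2$.

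Write $\bar y_i=f_\rho(x_i)+e_i+\varepsilon_i$ with $\varepsilon_i=\bar y_i-\E[\bar y_i|x_i]$. Then $|e_i|\le\la^r$ and $\E[\varepsilon_i^2|x_i]\le\sigma^2p$. The Cauchy--Schwarz inequality gives $\|(L_j+\la)^{-1/2}\frac1n\sum e_iK_{x_i}\|_K\le\la^r$. Define
\[
Q_j=\mathbf 1_{\{j\ \rm regular\}}(L+\la)^{1/2}G_t(L_j)(L+\la)^{1/2},\qquad X_j=Q_j(L+\la)^{-1/2}\frac1n\sum_i\varepsilon_iK_{x_i}.
\]
The operator $Q_j$ depends only on the inputs, and $\|Q_j\|\le6$. For a regular block, \eqref{filter} and the second claim of Proposition \ref{T1} show that $\|(L+\la)^{1/2}(f_j-f_\rho)-X_j\|_K\lesssim\la^r$. Conditioning on the inputs and using \eqref{blocks},
\[
\E\ip h{X_j}_K^2\lesssim\frac{\sigma^2p}n\|h\|_K^2\lesssim\la^{2r}\|h\|_K^2,\qquad\E\|X_j\|_K^2\lesssim\frac{\sigma^2p\,\cN(\la)}n\lesssim J\la^{2r}.
\]
Apply Lemma \ref{subset}, whose failure probability is at most $\delta/2$, and discard the irregular and the affected blocks. Since $\frac1{10}+\frac1{25}+\frac1{10}+\frac1{100}=\frac14$, a set $\mathcal I$ of at least $3J/4$ regular and correctly received blocks remains, and
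\begin{equation}\label{second}
\frac1{|\mathcal I|}\sum_{j\in\mathcal I}\varphi(f_j-f_\rho)^2\lesssim\la^{2r}\quad\text{for every linear functional $\varphi$ with }|\varphi(\cdot)|\le\|\cdot\|_\la.
\end{equation}

\emph{Aggregation.} The norm $\|\cdot\|_\la$ is unknown to $u$. From the received blocks it therefore selects $j_0$ such that $\frac13(L_j+\la)\preceq L_{j_0}+\la\preceq3(L_j+\la)$ for more than half of the $j$. Every index in $\mathcal I$ qualifies. Any qualifying index is comparable with some $j\in\mathcal I$, so its empirical norm is equivalent to $\|\cdot\|_\la$ up to an absolute constant. In that norm, \eqref{second} shows that the points $(f_j)_{j\in\mathcal I}$ have covariance $\preceq\omega^2I$ for a known $\omega\cong\la^r$, and that their mean is within $\omega$ of $f_\rho$. Node $u$ applies Lemma \ref{mean} in that norm to the $J$ estimators computed from the received blocks, and obtains $\|\hat f_u-f_\rho\|_\la\lesssim\la^r$. These computations take place in the span of at most $|D|$ kernel sections, and $t\le|D|+1$, so the running time is polynomial.
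\end{proof}

\end{document}
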